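# Sharp Regret of Spike and Gaussian Mixture Shrinkage under Polynomial Tails and Markovian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $n$ normal means generated by a two-state hidden Markov model. The mean is zero in the null state, and in the other state it is drawn from a prior with tail $O(t^{-\alpha})$. The usual parametric approach models this prior by $m$ Gaussian components and reports posterior means. For a known null, and true and fitted transition probabilities bounded away from zero, we determine up to constants the best worst-case regret of this approach. The result covers every $\alpha>0$ and every $m$ up to a small multiple of $n^{1/(1+\alpha)}$, and the parameters may be chosen using both the data and the true model. For $\alpha<2$, the regret is a power of the $m$-fold iterated logarithm of $n$ until $m$ reaches $\log^* n$, and is $(1+m-\log^* n)^{-\alpha}$ afterwards. At $\alpha=2$ the transition moves to $\frac12\log^* n$. For $\alpha>2$ the regret is $m^{-\alpha}$. For fixed $m$ and Pareto-type tails with $\alpha<2$, we also find the exact leading constant of the smallest possible loss, and the larger constant attained by maximum likelihood.

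## 1 Introduction

An empirical Bayes estimator can only shrink in the ways that its working model allows. Gaussian mixtures are a common working model because their posterior means are explicit and their parameters can be fitted by the EM algorithm (George and Foster, 2000; Stephens, 2017). In a hidden Markov model (HMM), the corresponding fitting method is the Baum–Welch algorithm.

Gang, Mukherjee and Sun (2020) proposed a nonparametric alternative for two-state HMMs, the HMMT estimator, which inserts a weighted kernel estimate into Tweedie's formula. One of their motivations is that a mixture of fixed order copes poorly with heavy tails. They support this by simulations, including one with a Lévy prior. Their theory, however, assumes $\max_i|\mu_i|=n^{o(1)}$, which excludes polynomial tails, and it gives no lower bound for mixtures. It is therefore unclear how large the disadvantage of mixtures is, and whether better fitting could remove it.

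This article determines the size of that disadvantage when the null is known and the transition probabilities are bounded away from zero. Write $\log_m$ for the $m$-fold iterated logarithm, and $\log^* n$ for the number of logarithms needed to bring $n$ down to 1. Consider priors with tail $O(t^{-\alpha})$, and let $m\le c_0n^{1/(1+\alpha)}$. We show that the worst-case regret of the best $m$-component estimator has order

$$
\mathcal R_\alpha(n,m)=
\begin{cases}
(\log_m n)^{1-\alpha/2}\,\{1+(m-\log^* n)_+\}^{-\alpha}, & 0<\alpha<2,\\[3pt]
(\log_{2m+1} n)\,\{1+(m-\tfrac12\log^* n)_+\}^{-2}, & \alpha=2,\\[3pt]
m^{-\alpha}, & \alpha>2.
\end{cases}
$$

For each $\alpha$, a single explicit prior gives the lower bound throughout this range. The bound applies to every fitting criterion, initialization and stopping rule. In particular, if $\alpha\le2$ and $m$ is fixed, the risk diverges under this prior however the mixture is fitted, although the raw data have risk 1.

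The closest earlier results on shrinkage concern a single slab. Johnstone and Silverman (2004) obtain bounded shrinkage from slabs with exponential or heavier tails. Castillo and van der Vaart (2012, Theorem 2.8) show that a Gaussian slab shrinks large means too much. These results leave open what several components with freely chosen means, variances and weights can achieve.

On the approximation side, Ma, Wu and Yang (2024) find the number of unit-variance components needed in several $f$-divergences, with matching bounds for compactly supported, subgaussian and subexponential priors. The recent preprint [A] treats uniform approximation of algebraic tails by Gaussians. Neither criterion controls the logarithmic derivative in the tails, which is what drives the regret. To our knowledge, the rates above are new even for independent observations.

Section 2 describes the model and the estimators. Section 3 explains how a mixture behaves in a heavy tail. Section 4 states the main theorems, Section 5 makes the comparison with the kernel estimator, and Section 6 discusses limitations. The proofs are in the Supplement.

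## 2 Gaussian mixture shrinkage in a hidden Markov model

### 2.1 Model and notations

We observe $X_i=\mu_i+\epsilon_i$ for $i=1,\dots,n$, where the $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of the means. Given hidden states $\theta_i\in\{0,1\}$, the means are independent, with $\mu_i=0$ if $\theta_i=0$ and $\mu_i\sim g$ if $\theta_i=1$.

**Assumption A1.** The states form a stationary Markov chain whose transition matrix $A^*$ has entries in $[\eta,1-\eta]$, where $0<\eta\le1/2$ is fixed.

Independent states are a special case. Let $\psi^*=(\pi_0,\pi_1)$ be the stationary law. Let $\phi_s$ be the $N(0,s^2)$ density, $\phi=\phi_1$ and $f_g=g*\phi$. We write $X$ for a generic observation, $\mathbf X$ for the data vector, and $\|\mathbf v\|_n^2=n^{-1}\sum_iv_i^2$. For $x\ge1$, put

$$\log_0x=x,\qquad \log_{k+1}x=\max\{1,\log(\log_kx)\},\qquad \log^*x=\min\{k:\log_kx=1\}.$$

The second eigenvalue of $A^*$ has modulus at most $1-2\eta$. Summing covariances therefore gives, for any square-integrable $\varphi(X)$,

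$$\operatorname{Var}\Big\{n^{-1}\sum_i\varphi(X_i)\Big\}\le(\eta n)^{-1}\,\mathbb E\varphi(X)^2. \tag{1}$$

### 2.2 The Bayes estimator

A working model $\Lambda=(A,\psi,f)$ consists of a transition matrix, an initial law and a non-null density. Its null density is $\phi$. Let $p_i=\mathbb P_\Lambda(\theta_i=1\mid\mathbf X)$, and let $\rho_i$ be the odds of $\theta_i=1$ given all observations except $X_i$. Tweedie's formula for HMMs (Gang et al., 2020, Lemma 1) gives the estimator

$$\hat\mu_i^\Lambda=p_i\Big\{X_i+\frac{f'(X_i)}{f(X_i)}\Big\}=X_i+S_{f,\rho_i}(X_i),\qquad S_{f,\rho}=\frac{\phi'+\rho f'}{\phi+\rho f}. \tag{2}$$

The true model $(A^*,\psi^*,f_g)$ yields the Bayes estimator $\hat{\boldsymbol\mu}^*=\mathbf X-\mathbb E(\boldsymbol\epsilon\mid\mathbf X)$. In particular, $\mathbb E\|\hat{\boldsymbol\mu}^*-\mathbf X\|_n^2\le1$.

Put $K=\eta^{-2}$. If the entries of $A$ and $\psi$ lie in $[\eta,1-\eta]$, conditioning on the neighbouring states shows that $\rho_i\in[1/K,K]$. Throughout, $\rho$ ranges over this interval.

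If $f$ is the convolution of a probability law with $\phi$, then

$$S_{f,\rho}^2\le2\log\frac{1+\rho}{\sqrt{2\pi}\,(\phi+\rho f)}. \tag{3}$$

This inequality is familiar from Jiang and Zhang (2009). It follows by applying Jensen's inequality to the posterior mean of $e^{(x-\mu)^2/2}$.

### 2.3 The best estimator with $m$ components

Modelling $g$ by $m$ Gaussians, possibly degenerate, leads to the class $\mathcal F_m$ of densities

$$f(x)=\sum_{j=1}^mw_j\phi_{s_j}(x-b_j),\qquad w_j\ge0,\quad \sum_jw_j=1,\quad b_j\in\mathbb R,\quad s_j\ge1.$$

Let $\mathcal M_m$ be the set of working models with $f\in\mathcal F_m$ and all entries of $A$ and $\psi$ in $[\eta,1-\eta]$. Define

$$\operatorname{Reg}_n(m,g)=\inf_{\hat\Lambda}\mathbb E\|\hat{\boldsymbol\mu}^{\hat\Lambda}-\boldsymbol\mu\|_n^2-\mathbb E\|\hat{\boldsymbol\mu}^*-\boldsymbol\mu\|_n^2=\inf_{\hat\Lambda}\mathbb E\|\hat{\boldsymbol\mu}^{\hat\Lambda}-\hat{\boldsymbol\mu}^*\|_n^2.$$

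The infimum is over all measurable choices $\hat\Lambda(\mathbf X)\in\mathcal M_m$, which may depend on $g$ and $A^*$. We use two tail conditions, with $\alpha>0$ and $L\ge1$ fixed.

**Assumption A2.** $g(|\mu|>t)\le Lt^{-\alpha}$ for all $t\ge1$.

**Assumption A3.** $t^\alpha g(|\mu|>t)\to c_g\in(0,\infty)$ as $t\to\infty$.

The Lévy prior satisfies A3 with $\alpha=1/2$. Both assumptions hold for the discrete Pareto prior

$$g^\circ\{k\}=k^{-\alpha}-(k+1)^{-\alpha},\qquad k=1,2,\dots$$

## 3 Operational characteristics of the mixture estimators

A centred component of scale $s$ shrinks $x$ by $x/s^2$. Large observations therefore require a wide component. A wide component has low density, so the narrower components keep control of observations far into their own tails; this is the effect noted by Lindley (1957) and Bartlett (1957). The next component must then also be wide, and the argument repeats. Hennig (2004) studied the related capture of mixture components by outliers in likelihood fitting.

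Define the *size* of component $j$ by $r_j=(s_j+|b_j|)/w_j\in[1,\infty]$. Also put

$$D(f)=n^{-1}\sum_i\inf_\rho S_{f,\rho}(X_i)^2,$$

so that $\|\hat{\boldsymbol\mu}^\Lambda-\mathbf X\|_n^2\ge D(f)$ for all $\Lambda=(A,\psi,f)\in\mathcal M_m$. The first lemma says that a gap among the sizes forces strong shrinkage.

**Lemma 1.** *Let $f\in\mathcal F_m$.*

*(a) The function $w_j\phi_{s_j}(x-b_j)$ and its derivative are both at most $(1+|x|)/r_j$ in absolute value.*

*(b) Let $r\ge1$, and let $T\ge2r$ exceed a constant depending only on $\eta$. If $\sum_{j:r_j>r}1/r_j\le e^{-T^2}$, then $|S_{f,\rho}(x)|\ge|x|/(4r^2)$ for all $\rho$ and all $2r\le|x|\le T$.*

For $\alpha<2$, set $d=1$, $\gamma=1-\alpha/2$ and $W(x)=x^\gamma$. For $\alpha=2$, set $d=2$, $\gamma=1$ and $W(x)=\log_1x$. In both cases let

$$B_k=\log_{dk}n,\qquad v_k=W(B_k).$$

Then

$$v_k\le B_k,\qquad\text{and}\qquad v_{k-1}=e^{\gamma B_k}\ \text{ whenever } k\ge1,\ B_k>1. \tag{4}$$

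The next lemma shows that each level $v_k$ needs a component of its own.

**Lemma 2.** *Assume A1 and A3 with $\alpha\le2$. There are constants $B_*>1$ and $c_1>0$, and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$, on which the following hold for all $m\ge1$ and all $f\in\mathcal F_m$, with components ordered so that $r_1\ge\dots\ge r_m$.*

*(a) If $B_k\ge B_*$ and $D(f)<c_1v_k^{1/2}$, then $m>k$ and $\sum_{j\le k+1}1/r_j\le2v_k^{-1/8}$.*

*(b) If $B_m\ge B_*$, then $D(f)\ge c_1v_m$.*

In the other direction, centred components with rapidly increasing scales keep the shrinkage under control.

**Lemma 3.** *Let $\chi=\sum_{j=1}^Jw_j\phi_{\sigma_j}$ be a probability density with $w_j\propto2^{-j}$, $\sigma_1\ge2$ and $\sigma_{j+1}\ge2\sigma_j$. Then, for an absolute constant $C$,*

$$\Big\{\frac{\chi'(x)}{\chi(x)}\Big\}^2\le Q(x):=\frac C{\sigma_1^2}+\sum_{j<J}\frac{x^2}{\sigma_j^4}\,I\{x^2\le8\sigma_j^2\log\sigma_{j+1}\}+\frac{x^2}{\sigma_J^4},$$

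$$S_{\chi,\rho}(x)^2\le Q(x)+x^2\min\big\{1,\ 2K\sigma_1e^{-x^2(1-\sigma_1^{-2})/2}\big\}.$$

The last lemma reduces upper bounds to one-dimensional approximation. It rests on the standard forgetting property of HMMs (Cappé, Moulines and Rydén, 2005). Write $u_f=f/(\phi+f)$.

**Lemma 4.** *Assume A1, and let $\Lambda=(A^*,\psi^*,f)$ with $f\in\mathcal F_m$ nonrandom. For every $U>0$,*

$$\mathbb E\big[\|\hat{\boldsymbol\mu}^\Lambda-\hat{\boldsymbol\mu}^*\|_n^2;\ \max_i|X_i|\le U\big]\le2\,\mathbb E\big[\sup_\rho(S_{f,\rho}-S_{f_g,\rho})^2(X);\ |X|\le U\big]+C_\eta\,\mathbb E(u_f-u_{f_g})^2(X).$$

## 4 Asymptotic properties of the mixture estimators

**Theorem 1.** *Assume A1. There are positive constants $c_0,c,C$, depending only on $\alpha,\eta,L$, such that whenever $1\le m\le c_0n^{1/(1+\alpha)}$,*

$$c\,\mathcal R_\alpha(n,m)\le\operatorname{Reg}_n(m,g^\circ)\le\sup_{g\text{ satisfying A2}}\operatorname{Reg}_n(m,g)\le C\,\mathcal R_\alpha(n,m).$$

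Let $m_0=\log^*n$, $\frac12\log^*n$ or $0$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Within the range of the theorem, a small worst-case regret $\varepsilon$ requires $m_0+\Theta(\varepsilon^{-1/\alpha})$ components, and this number suffices. The first $m_0$ components protect the large observations from excessive shrinkage, and the remainder approximate the Bayes estimator.

Thus a mixture with polylogarithmically many components cannot have polynomially small regret under $g^\circ$. Nonparametric methods do reach polynomial rates under independence (Jiang and Zhang, 2009); see [B] for sharp rates under moment constraints.

For fixed $m$ and $\alpha<2$, the leading constants can be found for every prior satisfying A3. Define

$$\kappa_{\rm ML}=\frac\gamma\alpha,\qquad \kappa_{\rm opt}=\begin{cases}\gamma/(2\alpha),&m=1,\\ \gamma/(2+\alpha),&m\ge2,\end{cases}\qquad \Gamma(\kappa)=\frac{\pi_1c_g\,\alpha}{2-\alpha}\,(2\kappa)^\gamma .$$

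**Theorem 2.** *Assume A1 and A3 with $\alpha<2$. Fix $m\ge1$, and recall that $\gamma=1-\alpha/2$. The following limits hold in probability as $n\to\infty$.*

*(a) The smallest loss attainable in hindsight satisfies*

$$(\log_mn)^{-\gamma}\inf_{\Lambda\in\mathcal M_m}\|\hat{\boldsymbol\mu}^\Lambda-\boldsymbol\mu\|_n^2\to\Gamma(\kappa_{\rm opt}).$$

*(b) Let $\hat\Lambda$ be a global maximizer of the HMM likelihood, either over $\mathcal M_m$ or over $f\in\mathcal F_m$ with $A$ and $\psi$ unrestricted. Then*

$$(\log_mn)^{-\gamma}\,\|\hat{\boldsymbol\mu}^{\hat\Lambda}-\boldsymbol\mu\|_n^2\to\Gamma(\kappa_{\rm ML}).$$

**Remark.** The proof shows that, to first order, the likelihood fit acts as hard thresholding near $\sqrt{(2/\alpha-1)\log_mn}$. For $m\ge2$, its loss exceeds the best possible loss by the factor $(1+2/\alpha)^{1-\alpha/2}$. For a Lévy prior this factor is $5^{3/4}\approx3.34$.

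## 5 Comparison with the kernel estimator

Fixed points of the kernel update of Gang et al. (2020) do not show this divergence, under the same restrictions on the null and on the chain.

**Proposition 1.** *Let $0<h\le1$, and let $A$ and $\psi$ have entries in $[\eta,1-\eta]$. Suppose that*

$$f=\sum_jp_j\phi_h(\cdot-X_j)\Big/\sum_jp_j,$$

*where the $p_j$ are computed from $\Lambda=(A,\psi,f)$. Then $\|\hat{\boldsymbol\mu}^\Lambda-\mathbf X\|_n^2\le C_\eta h^{-2}$ for every data vector.*

With a fixed bandwidth, this estimator has bounded risk for all priors. In the setting of Theorem 2, the ratio of the loss of the best $m$-component estimator to the loss of the kernel estimator therefore tends to infinity in probability. This gives a rigorous form of the advantage that Gang et al. anticipated for heavy tails.

## 6 Discussion

The divergence depends on the null being known. If its variance can also be sent to infinity, the raw data become a limit of estimators in the class, and the best regret is at most 1.

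The upper bound in Theorem 1 uses the true $g$ and $A^*$. It shows that the lower bound is sharp, but it is not an adaptive procedure. The polynomial factor is a worst-case rate, and smooth priors may need fewer components.

Iterated logarithms grow very slowly, so we do not offer Theorem 2 as a numerical account of simulations with $n=2000$. At such sample sizes, the polynomial factor in Theorem 1 is the more relevant part of the result.

## References

Bartlett, M. S. (1957). A comment on D. V. Lindley's statistical paradox. *Biometrika* 44, 533–534.

Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Carreira-Perpiñán, M. Á. and Williams, C. K. I. (2003). On the number of modes of a Gaussian mixture. In *Scale Space Methods in Computer Vision*, LNCS 2695, 625–640.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* 40, 2069–2101.

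Gang, B., Mukherjee, G. and Sun, W. (2020). Large-scale shrinkage estimation under Markovian dependence. arXiv:2003.01873.

George, E. I. and Foster, D. P. (2000). Calibration and empirical Bayes variable selection. *Biometrika* 87, 731–747.

Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location–scale mixtures. *Ann. Statist.* 32, 1313–1340.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 1647–1684.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32, 1594–1649.

Lindley, D. V. (1957). A statistical paradox. *Biometrika* 44, 187–192.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Stephens, M. (2017). False discovery rates: a new deal. *Biostatistics* 18, 275–294.

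Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* 19, 1297–1318.

[A] *Sharp Gaussian approximation on the line* (2026). arXiv:2612.31705.

[B] *Sharp minimax rates for estimating Gaussian mixture scores under tail constraints* (2026). arXiv:2612.20249.

## Supplement

Constants $c,C$ may change from line to line. They depend on $\alpha,\eta,L$, also on $g$ when A3 is assumed, and also on $m$ in the proof of Theorem 2. Put

$$V_n(t)=n^{-1}\sum_iX_i^2I\{|X_i|\le t\},\qquad V(t)=\mathbb EV_n(t).$$

Under A2, $\mathbb P(|X|>t)\le Ct^{-\alpha}$. Under A3, $\mathbb P(|X|>t)\sim\pi_1c_gt^{-\alpha}$. For $\alpha\le2$ and $t\ge1$, integration by parts gives $V(t)\le CW(t^2)$ under A2 and $V(t)\asymp W(t^2)$ under A3. By (1),

$$\operatorname{Var}V_n(t)\le Ct^2V(t)/n. \tag{S1}$$

### Proof of Lemma 1

(a) With $z=(x-b_j)/s_j$, we have $s_j+|b_j|\le s_j(1+|z|+|x|)$. After multiplication by $r_j$, the two quantities are therefore at most $(1+|z|+|x|)\phi(z)$ and $(1+|z|+|x|)|z|\phi(z)$. Both are at most $1+|x|$.

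(b) The null and the components of size at most $r$ have scale at most $r$ and centre in $[-r,r]$. At $x$, their logarithmic derivatives have a common sign, and each has modulus at least $a=|x|/(2r^2)\ge2/T$. Their total contribution $F_0$ to $\phi(x)+\rho f(x)$ is at least $\phi(T)$.

By (a), the other components change the numerator and the denominator of $S_{f,\rho}(x)$ by at most $K(1+T)e^{-T^2}$. For large $T$ this is at most $F_0/(4T)$. Hence

$$|S_{f,\rho}(x)|\ge\frac{a-1/(4T)}{1+1/(4T)}\ge\frac a2.\qquad\square$$

### Proof of Lemma 2

Let $T_k^2=\gamma B_k/16$. Let $\Omega_n$ be the event that $V_n(T_k)\ge V(T_k)/2$ for all $k$ with $B_k\ge B_*$. On this event, $V_n(T_k)\ge cv_k$ for these $k$. By (S1),

$$\mathbb P(\Omega_n^c)\le\sum_{k:B_k\ge B_*}\frac{CB_k}{nv_k}\le\frac C{v_0}+\frac{C\log n\,\log^*n}n\to0.$$

For large $B_*$, (4) shows that whenever $k\ge1$ and $B_k\ge B_*$,

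$$v_{k-1}\ge2^8v_k,\qquad v_{k-1}^{1/2}\ge v_k,\qquad 2v_{k-1}^{-1/8}\le e^{-T_k^2}. \tag{S2}$$

(a) We claim that $m>l$ and $r_{l+1}>v_l^{1/8}$ for $l=0,\dots,k$. The stated bound then follows by summing a geometric series.

Suppose that the claim first fails at $l$, and set $r=v_l^{1/8}$. Only the first $l$ components can have size above $r$. By (S2), their reciprocal sizes sum to at most $e^{-T_l^2}$; the sum is empty if $l=0$. Also $T_l\ge2r$ for large $B_*$. Lemma 1(b) and the trivial bound $V_n(2r)\le4r^2$ give

$$D(f)\ge\frac{V_n(T_l)-4r^2}{16r^4}\ge c_1v_l^{1/2}\ge c_1v_k^{1/2}$$

for a suitable $c_1$. This is a contradiction.

(b) Apply (a) with $k=m-1$. Either $D(f)\ge c_1v_{m-1}^{1/2}\ge c_1v_m$, or $\sum_j1/r_j\le e^{-T_m^2}$. In the second case, Lemma 1(b) with $r=1$ gives $D(f)\ge\{V_n(T_m)-4\}/16\ge c_1v_m$, after decreasing $c_1$ if necessary. $\square$

### Proof of Lemma 3

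Let $P_j=w_j\phi_{\sigma_j}(x)/\chi(x)$. Jensen's inequality gives $(\chi'/\chi)^2\le\sum_jP_jx^2/\sigma_j^4$.

For $j<J$, comparison with component $j+1$ gives $P_j\le\sigma_{j+1}e^{-x^2/(4\sigma_j^2)}$. If $x^2>8\sigma_j^2\log\sigma_{j+1}$, this is at most $e^{-x^2/(8\sigma_j^2)}$, so that $P_jx^2/\sigma_j^4\le C/\sigma_j^2$. Summing over $j$ proves the first bound.

For the second, $S_{\chi,\rho}(x)$ is a convex combination of $-x$ and $\chi'(x)/\chi(x)$. Since $w_1\ge1/2$, the weight on $-x$ is at most $2K\phi(x)/\phi_{\sigma_1}(x)$. Apply Jensen's inequality again. $\square$

### Proof of Lemma 4

Fix $i$ and write $u_k=u_f(X_k)$. Given all observations except $X_i$, the working law of the states is proportional to

$$\mathbb P(\boldsymbol\theta)\prod_{k\ne i}u_k^{\theta_k}(1-u_k)^{1-\theta_k}.$$

Under this law, for arbitrary $u_k\in(0,1)$,

$$\frac{\partial\,\mathbb E\theta_i}{\partial u_k}=\frac{\operatorname{Var}\theta_k}{u_k(1-u_k)}\big\{\mathbb E(\theta_i\mid\theta_k=1)-\mathbb E(\theta_i\mid\theta_k=0)\big\}.$$

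The odds of $\theta_k$ are within a factor $K$ of $u_k/(1-u_k)$, so the first factor is at most $K$. The law is Markov in both directions, and adjacent states have the same odds ratio as under $A^*$. This ratio and its inverse are at most $\{(1-\eta)/\eta\}^2$, so the two rows of each one-step transition matrix differ entrywise by at most $1-2\eta$. The second factor is thus at most $(1-2\eta)^{|k-i|}$ in modulus. Writing $\rho_i^*$ for the true odds, we obtain

$$|\rho_i-\rho_i^*|\le C\sum_{k\ne i}(1-2\eta)^{|k-i|}\,|u_f-u_{f_g}|(X_k).$$

Next,

$$|\partial_\rho S_{f_g,\rho}(x)|=\frac{|f_g'\phi-f_g\phi'|}{(\phi+\rho f_g)^2}(x)\le C\,\mathbb E\big(|\epsilon_1|\ \big|\ X_1=x\big),$$

and the right side has bounded second moment at $x=X$. For $k\ne i$, the joint density of $(X_i,X_k)$ is at most $\eta^{-2}$ times the product of its marginals. The Cauchy–Schwarz inequality now gives

$$\mathbb E\{S_{f_g,\rho_i}(X_i)-S_{f_g,\rho_i^*}(X_i)\}^2\le C\,\mathbb E(u_f-u_{f_g})^2(X).$$

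Add and subtract $S_{f_g,\rho_i}(X_i)$ in (2) to finish. $\square$

### Proof of Theorem 1: the lower bound

Let $M=1+(m-m_0)_+$, and put $v_m=1$ if $\alpha>2$. Then $\mathcal R_\alpha(n,m)=v_mM^{-\alpha}$. By taking $c_0$ small, we may assume that $n$ is large. Let $g=g^\circ$.

Suppose first that $\alpha\le2$ and $B_m$ exceeds a large constant. Then $M=1$, and Lemma 2(b) gives

$$\operatorname{Reg}_n(m,g^\circ)\ge\tfrac12c_1v_m\mathbb P(\Omega_n)-1\ge cv_m.$$

In all other cases $v_m\le C$, so it remains to prove the lower bound $cM^{-\alpha}$. We use the following result of Carreira-Perpiñán and Williams (2003): *a positive linear combination of $k$ univariate normal densities, with arbitrary means and variances, has at most $k$ local maxima.*

**Step 1: the Bayes estimator oscillates.** The function $\vartheta(y)=\sum_{l\in\mathbb Z}\phi(y-l)$ has period 1. It is not constant, since its Fourier coefficients are nonzero. Choose $a_0>0$ and nondegenerate intervals $J_+\subset(0,1)$ and $J_-\subset(2,3)$ such that $\pm\vartheta'/\vartheta\ge3a_0$ on $J_\pm$.

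The ratio $g^\circ\{k+l\}/g^\circ\{k\}$ tends to 1 as $k\to\infty$, and it is at most $C(1+|l|)^{1+\alpha}$. By dominated convergence,

$$S_{f_g,\rho}(k+y)\to\vartheta'(y)/\vartheta(y)$$

uniformly in $y\in[0,3]$ and in $\rho$. Hence $\pm(\hat\mu_i^*-X_i)\ge2a_0$ whenever $X_i\in k+J_\pm$ and $k$ is a large integer.

**Step 2: an accurate estimator must follow the oscillations.** Let $N=\lceil C_1M\rceil$, where $C_1$ is a large constant. Consider the $N$ blocks $[k,k+4)$ with $k=4N,4N+4,\dots,8N-4$. Each interval $k+J_\pm$ has probability at least $cN^{-1-\alpha}$.

Call a block *filled* if both of its intervals contain at least half their expected number of observations. By (1), a block fails to be filled with probability at most $CN^{1+\alpha}/n$. This is at most $1/8$ if $c_0$ is small enough, given $C_1$. By Markov's inequality, the following hold together with probability at least $1/4$:

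- at least $N/2$ blocks are filled;
- $\|\hat{\boldsymbol\mu}^*-\mathbf X\|_n\le2$;
- $\Omega_n$ occurs, if $\alpha\le2$.

Work on this event. Suppose that some $\Lambda\in\mathcal M_m$ satisfies $\|\hat{\boldsymbol\mu}^\Lambda-\hat{\boldsymbol\mu}^*\|_n^2<c_2N^{-\alpha}$, where $c_2\le1$ is small. Then $D(f)\le9$.

If every observation in one interval of a filled block has $|\hat\mu_i^\Lambda-\hat\mu_i^*|>a_0$, that block contributes at least $ca_0^2N^{-1-\alpha}$ to the squared distance. For small $c_2$, this can happen in at most $N/4$ blocks. So at least $N/4$ blocks contain points $x$ and $y$ such that, for some $\rho$ and $\rho'$,

$$1\le y-x\le3,\qquad S_{f,\rho}(x)\ge a_0,\qquad S_{f,\rho'}(y)\le-a_0. \tag{S3}$$

**Step 3: few components are available.** If $\alpha\le2$, let $q$ be the number of $k\ge0$ with $B_k\ge\exp\exp(N^3)$. These $k$ satisfy $v_k\ge e^{N^3}$. By Lemma 2(a), $m\ge q$, and the reciprocal sizes of the $q$ largest components sum to at most $2e^{-N^3/8}$. Since $B_q<\exp\exp(N^3)$, we also have

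$$\log^*n\le dq+2+\log^*(N^3).$$

If $\alpha>2$, let $q=0$. In either case, for large $C_1$,

$$m-q\le M+1+\log^*(N^3)<N/4.$$

Let $\bar f\le f$ be the sum of the remaining $m-q$ weighted components. By Lemma 1(a), $|f'-\bar f'|\le\phi/K$ on $[0,8N]$.

**Step 4: counting local maxima.** Take $x$ and $y$ as in (S3). Since $S_{f,\rho}(x)>0$, we have $\bar f'(x)>(x-1)\phi(x)/K>0$.

The inequality $|z|\phi(z)\le2x\phi(z)+2x\phi(2x)$ holds for all $z$. Applied to each component, it gives $\bar f'(x)\le2x\bar f(x)+2x\phi(2x)$. Therefore

$$\bar f(x)\ge\phi(x)/(4K)\ge e^x\phi(y)/(4K).$$

If $\bar f'\ge0$ throughout $[x,y]$, it follows that

$$S_{f,\rho'}(y)\ge-\frac{(y+1)\phi(y)}{\bar f(y)/K}\ge-4K^2(y+1)e^{-x}>-a_0,$$

contrary to (S3). Hence $\bar f$ has a local maximum in $(x,y)$.

Thus $\bar f$ has at least $N/4$ local maxima and fewer than $N/4$ components, which is impossible. No such $\Lambda$ exists on our event, and so $\operatorname{Reg}_n(m,g^\circ)\ge c_2N^{-\alpha}/4\ge cM^{-\alpha}$. $\square$

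### Proof of Theorem 1: the upper bound

Let $\nu=4/\alpha$ and $U=n^\nu$. We always use $A^*$ and $\psi^*$.

**Step 1: exceptional samples.** The event $\max_i|X_i|>U$ has probability at most $Cn^{-3}$. On this event, use $f=\phi_s$ with $s=2+\max_i|X_i|$. By (3), $S_{f,\rho}(X_i)^2\le C\log s$ for every $i$.

We have $\mathbb E(\log s)^2\le C(\log n)^2$ and $\mathbb E\|\hat{\boldsymbol\mu}^*-\mathbf X\|_n^4\le3$. By the Cauchy–Schwarz inequality, the event contributes at most $C/n\le CM^{-\alpha}$ to the regret. On its complement we use a nonrandom $f$.

**Step 2: components for the tail.** For $\alpha\le2$, take $J\ge1$ and $s\ge2\nu(\log_{dJ-1}n)^\nu$. Define $\chi$ as in Lemma 3, with $\sigma_1=s$ and

$$\sigma_{j+1}=e^{\sigma_j}\quad(\alpha<2),\qquad \sigma_{j+1}=\exp(e^{\sigma_j})\quad(\alpha=2).$$

For $t\ge1$, the inequality $\sigma\ge2\nu t^\nu$ implies $e^\sigma\ge2\nu(e^t)^\nu$. Hence $\sigma_J\ge(\log_{d-1}n)^\nu$, which gives $V(U)\le C\sigma_J^2$. For $j<J$, in both cases,

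$$\sigma_j^{-4}\,W(8\sigma_j^2\log\sigma_{j+1})\le C\sigma_j^{-\alpha}.$$

For $\alpha>2$, take $J=1$ and any $\sigma_1=s\ge2$, and use $\mathbb EX^2\le C$. In all cases,

$$\mathbb E[Q(X);\,|X|\le U]\le Cs^{-\min(\alpha,2)},\qquad \chi\ge\phi_s/2. \tag{S4}$$

**Step 3: bounded $M$.** Use $f=\chi$. If $\alpha\le2$, take $J=m$ and $s=2\nu(\log_{dm-1}n)^\nu$, so that $\log s\le CB_m$. If $\alpha>2$, take $s=2$. Lemma 3 and (S4) give

$$\mathbb E\big[\sup_\rho S_{\chi,\rho}(X)^2;\,|X|\le U\big]\le C+V(\sqrt{8\log s})\le Cv_m.$$

The regret is therefore at most $Cv_m$, which proves the bound when $M$ is bounded.

For large $M$ we have $v_m=1$. It suffices to construct, for each large integer $T$, a mixture with at most $C_2T+m_0+2$ components for which the bound in Lemma 4 is $O(T^{-\alpha})$. We then take $T=\lfloor(M-3)/C_2\rfloor$.

**Step 4: components for the centre.** We use local moment matching (Zhang, 2009; Ma et al., 2024). To avoid a logarithmic loss, we match fewer moments in cells farther from the origin. Put

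$$F=\phi+f_g,\qquad \zeta(x)=\min\{1,(1+|x|)/T\}^\alpha,\qquad H(x)=\mathbb E\{e^{\beta(1+|\epsilon_1|)}\mid X_1=x\},$$

where $\beta$ is a large constant. The density of $X$ lies between $\eta F$ and $F$. Also $|f_g'|\le CHF$ and $|S_{f_g,\rho}|\le CH$. Since $\zeta(y)\le\zeta(x)e^{\alpha|x-y|}$, Jensen's inequality and A2 give

$$\mathbb E\,\zeta(X)^2H(X)^6\le\mathbb E\zeta(\mu_1)^2\ \mathbb Ee^{6\beta(1+|\epsilon_1|)+2\alpha|\epsilon_1|}\le CT^{-\alpha}. \tag{S5}$$

By averaging over $T'$, there is an integer $T'\in[2T,3T]$ with

$$\mathbb P\big(\big||X|-T'\big|\le\sqrt T\big)\le CT^{-\alpha-1/2}. \tag{S6}$$

Keep the cells $I_l=[l,l+1)$ with $-T'\le l<T'$, and discard the others. On a kept cell, let $q_l=1+\lceil\log(1/\zeta(l))\rceil$. By Carathéodory's theorem, there is a measure on $[l,l+1]$ with at most $q_l$ atoms and the same moments of orders $0,\dots,q_l-1$ as $g|_{I_l}$. The total number of atoms is at most $\sum_lq_l\le C_2T$.

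Let $\tilde f_l$ be the convolution of this measure with $\phi$, and set $\tilde f_l=0$ for discarded cells. Let $f_l=g|_{I_l}*\phi$ and $\tilde f=\sum_l\tilde f_l$.

With $y=x-l$, write $\phi(y-t)=\phi(y)e^{yt-t^2/2}$. For $t\in[0,1]$, the last factor lies in $[e^{-|y|-1},e^{|y|}]$. Expand $\phi(y-t)$ and $\phi'(y-t)$ in $t$ through degree $q_l-1$. Cauchy's estimate on the circle $|t|=e$ bounds both remainders on $[0,1]$ by $\phi(y)e^{-q_l+C(1+|y|)}$. The polynomial parts cancel by moment matching, so

$$|\tilde f_l-f_l|(x)+|\tilde f_l'-f_l'|(x)\le\zeta(l)\,e^{C(1+|x-l|)}f_l(x).$$

This also holds for discarded cells, where $\zeta(l)=1$. Summing over $l$, with $\beta$ large, gives

$$|\tilde f-f_g|+|\tilde f'-f_g'|\le C\zeta HF. \tag{S7}$$

On kept cells, $\tilde f_l(x)\ge e^{-2|x-l|-1}f_l(x)$. The Cauchy–Schwarz inequality therefore gives

$$\Big(\phi+\sum_{l\text{ kept}}f_l\Big)^2\le C(\phi+\tilde f)HF. \tag{S8}$$

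Take $\chi$ from Step 2 with $s=T^{1+\alpha}$. For $\alpha\le2$, use the least $J$ with $dJ-1\ge\log^*n$. In all cases $J\le m_0+2$. Our mixture is

$$f=(\tilde f+\omega\chi)/Z,\qquad \omega=T^{-2\alpha-2},$$

where $Z=1+O(T^{-\alpha})$ is the normalizing constant.

**Step 5: the error.** Divide the line into three regions:

$$\mathcal I=\{|x|\le T'-\sqrt T,\ F(x)\ge T^{-\alpha-2}\},\qquad \mathcal O=\{|x|>T'+\sqrt T\},\qquad \mathcal B=\mathbb R\setminus(\mathcal I\cup\mathcal O).$$

*The region $\mathcal I$.* Here $\zeta\ge T^{-\alpha}$ and $\omega\le\zeta F$. Since $\chi$ and $|\chi'|$ are at most 1, (S7) also holds with $f$ in place of $\tilde f$. The discarded cells contribute at most $\phi(\sqrt T)\le F/2$ to $F$, so (S8) gives $\phi+f\ge cF/H$. Consequently

$$|S_{f,\rho}-S_{f_g,\rho}|=\frac{\rho\,|f'-f_g'-S_{f_g,\rho}(f-f_g)|}{\phi+\rho f}\le C\zeta H^3,\qquad |u_f-u_{f_g}|\le C\zeta H.$$

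By (S5), this region contributes $O(T^{-\alpha})$.

*The region $\mathcal B$.* By (S6) and the density cutoff, $\mathbb P(X\in\mathcal B)\le CT^{-\alpha-1/2}$. Here $f\ge c\omega\phi_s\ge T^{-C}$, so (3) gives $S_{f,\rho}^2\le C\log T$. Hence $\mathbb E[\sup_\rho S_{f,\rho}(X)^2;\,X\in\mathcal B]=O(T^{-\alpha})$.

*The region $\mathcal O$.* Put $y=|x|-T'\ge\sqrt T$. Then $|\phi'|+|\tilde f'|\le2y\phi(y)$ and $\chi\ge cs^{-1}e^{-y^2/4}$. Therefore

$$|S_{f,\rho}|\le|\chi'/\chi|+C\,\frac{|\phi'|+|\tilde f'|}{\omega\chi}\le|\chi'/\chi|+C.$$

By (S4) and A2, $\mathbb E[\sup_\rho S_{f,\rho}(X)^2;\,X\in\mathcal O,\,|X|\le U]=O(T^{-\alpha})$.

It remains to bound $S_{f_g,\rho}$ and $u_f-u_{f_g}$ outside $\mathcal I$. Where $|x|\ge T$, we have $S_{f_g,\rho}^2\le C\zeta^2H^2$, so (S5) applies. The rest of $\mathcal I^c$ has length at most $2T$ and satisfies $F<T^{-\alpha-2}$. By (3), it contributes $O(T^{-\alpha-1}\log T)$. Finally, $|u_f-u_{f_g}|\le1$ and $\mathbb P(X\notin\mathcal I)=O(T^{-\alpha})$. Lemma 4 completes the proof. $\square$

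### Proof of Theorem 2

Write $\ell=\log_mn$ and $B=\log_{m-1}n=e^\ell$. For the relevant value of $\kappa$, put $t_\pm^2=2\kappa\ell\pm\sqrt\ell$. Assumption A3 gives $V(t)\sim\pi_1c_g\alpha\,t^{2-\alpha}/(2-\alpha)$. By (S1), in probability,

$$V_n(at_\pm)/\ell^\gamma\to a^{2-\alpha}\,\Gamma(\kappa)\qquad\text{for each fixed }a>0. \tag{S9}$$

Since $\|\mathbf X-\boldsymbol\mu\|_n\to1$, we may replace $\boldsymbol\mu$ by $\mathbf X$ in both assertions. Truncation and Markov's inequality give $\sum_iX_i^2=O_P(n^{2/\alpha})$. Applying (1) to dyadic shells and summing the failure probabilities shows that, with probability tending to one,

$$n^{-1}\#\{i:T\le|X_i|\le4T\}\ge cT^{-\alpha}\qquad\text{for all }1\le T\le T_{\max}:=n^{1/\alpha}/\log n. \tag{S10}$$

We work on this event and on $\Omega_n$. Let $r=r_m$ be the smallest size, and let $s=s_m$. If $m\ge2$ and $D(f)\le2\ell$, then Lemma 2(a) with $k=m-2$ gives

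$$\sum_{j<m}1/r_j\le2e^{-\gamma B/8}. \tag{S11}$$

**Part (a), lower bound.** Let $\kappa=\kappa_{\rm opt}$. Since $\ell^\gamma=o(\ell)$, we need only consider $f$ with $D(f)\le2\ell$. We claim that

$$r\ge B^\kappa\ell^{-C}. \tag{S12}$$

In proving this we may assume $r\le B^\kappa$. If $m=1$, Lemma 1(b) and (S10) give $D(f)\ge cT_{\max}^{2-\alpha}/r^4$, which implies (S12).

If $m\ge2$, let $T=\delta s\sqrt B$, where $25\delta^2/2=\gamma/16$. Since $\kappa<1/2$, we have $|b_m|\le T/2$ and $s^2\le T\le B$ for large $n$. On $T\le|x|\le4T$, the last weighted component is at least

$$\phi(5\delta\sqrt B)/r\ge cB^{-\kappa}e^{-\gamma B/16}.$$

By (S11) and Lemma 1(a), the other components of $f$ and their derivatives are smaller than this by a factor $e^{-cB}$. The null and the last component have logarithmic derivatives of the same sign and of modulus at least $T/(2s^2)$. Thus $|S_{f,\rho}|\ge T/(4s^2)$ on this shell. By (S10), $D(f)\ge cB^\gamma s^{-2-\alpha}$. As $r\ge s$, (S12) follows.

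By (S12) and Lemma 1(a), $(f+|f'|)/\phi\le\ell^Ce^{-\sqrt\ell/2}$ on $[-t_-,t_-]$. Hence $S_{f,\rho}(x)=-x+o(1)$ there, uniformly in $f$, $\rho$ and $x$. So $D(f)\ge\{1-o_P(1)\}V_n(t_-)$, and (S9) applies.

**Part (a), upper bound.** Use Lemma 3 with $J=m$, $\sigma_1=B^{\kappa_{\rm opt}}$, and $\sigma_j=(\log_{m-j}n)^{\gamma/\alpha}$ for $j\ge2$. For $j<m$, the $j$th term in the sum defining $Q(X)$ has expectation at most

$$C\sigma_j^{-2-\alpha}(\log\sigma_{j+1})^\gamma=O(1).$$

The empirical average of the last term of $Q$ is $O_P(n^{2/\alpha-1}\sigma_m^{-4})=O_P(1)$. The remaining term in the bound for $S_{\chi,\rho}^2$ is uniformly $o(1)$ on $|x|>t_+$. Hence $\|\hat{\boldsymbol\mu}^\Lambda-\mathbf X\|_n^2\le V_n(t_+)+O_P(1)$, which proves (a).

**Part (b).** Now let $\kappa=\kappa_{\rm ML}$. A maximizer exists by compactness, because the likelihood does not decrease when the centres are moved into the range of the data and the scales are then capped at one plus the length of that range.

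Let $\lambda_f=-2\log(\sqrt{2\pi}f)\ge0$. With $p_\Lambda$ the joint density, define

$$\operatorname{Dev}(\Lambda)=-\frac2n\log\{(2\pi)^{n/2}p_\Lambda(\mathbf X)\},\qquad \Psi(f)=\frac1n\sum_i\min\{X_i^2,\lambda_f(X_i)\}.$$

The Kullback–Leibler divergence of the posterior law of the states from their prior law is nonnegative. This gives

$$\operatorname{Dev}(\Lambda)\ge\frac1n\sum_i\{(1-p_i)X_i^2+p_i\lambda_f(X_i)\}\ge\Psi(f). \tag{S13}$$

If all entries of $A$ and $\psi$ equal $1/2$, then $\operatorname{Dev}(\Lambda)\le\Psi(f)+2\log2$.

*A competitor.* Take $\chi$ with $\sigma_j=(\log_{m-j}n)^\kappa$ for $1\le j\le m$, and put $\sigma_0=1$. Backward induction on $j$ gives the second inequality in

$$\min\{x^2,\lambda_\chi(x)\}\le C+\min_{0\le j\le m}\Big(2\log\sigma_j+\frac{x^2}{\sigma_j^2}\Big)\le C+\sum_{j=0}^{m-1}\min\Big(\frac{x^2}{\sigma_j^2},\,2\log\sigma_{j+1}\Big)+\frac{x^2}{\sigma_m^2}.$$

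At $x=X$, the terms with $1\le j<m$ have expectation at most $C\sigma_j^{-\alpha}(\log\sigma_{j+1})^\gamma=O(1)$. The last term has empirical average $O_P(1)$. The term $j=0$ equals $\min(x^2,2\kappa\ell)$, which exceeds $\min(x^2,t_-^2)$ by at most $\sqrt\ell\,I\{|x|>t_-\}$. Therefore

$$\operatorname{Dev}(\hat\Lambda)\le\frac1n\sum_i\min(X_i^2,t_-^2)+o_P(\ell^\gamma). \tag{S14}$$

*All fitted components are large.* From here on, $f$ and $p_i$ refer to $\hat\Lambda$. By (S13), (S14) and (3), with probability tending to one, $\Psi(f)\le\ell$ and $D(f)\le\Psi(f)+C\le2\ell$. We claim that (S12) holds with the present $\kappa$, and again we may assume $r\le B^\kappa$.

If $m=1$, then $\min\{x^2,\lambda_f(x)\}\ge T_{\max}^2/(4r^2)$ for $|x|\ge T_{\max}$. Hence $\Psi(f)\ge cT_{\max}^{2-\alpha}/r^2$.

If $m\ge2$, take $T=2r\sqrt B$. On $T\le|x|\le4T$, Lemma 1(a) and (S11) give

$$f(x)\le e^{-B/2}+2(1+4T)e^{-\gamma B/8}.$$

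So $\min\{x^2,\lambda_f(x)\}\ge cB$ there, and $\Psi(f)\ge cB^\gamma r^{-\alpha}$. In both cases (S12) follows.

*The fit acts as a threshold.* By (S12) and Lemma 1(a), $\lambda_f(x)\ge2\kappa\ell-C\log\ell\ge t_-^2$ for $|x|\le\ell^{2/\alpha}$. The proportion of observations outside this interval is $O_P(\ell^{-2})$. Put $e_i=|p_i-I\{|X_i|>t_-\}|$. Then (S13) and (S14) give

$$\frac1n\sum_ie_i|X_i^2-t_-^2|=\frac1n\sum_i\{(1-p_i)X_i^2+p_it_-^2-\min(X_i^2,t_-^2)\}=o_P(\ell^\gamma).$$

Fix $\delta\in(0,1/2)$. Outside the band $(1-\delta)t_-<|x|\le(1+\delta)t_-$, we have $x^2\le C_\delta|x^2-t_-^2|$. By (S9), the band contributes at most $\{C\delta+o_P(1)\}\ell^\gamma$ to $n^{-1}\sum_iX_i^2$. Letting $\delta\to0$ gives

$$\frac1n\sum_ie_iX_i^2=o_P(\ell^\gamma). \tag{S15}$$

Finally, let $p_{ij}$ be the posterior probability that observation $i$ comes from component $j$, and let $z_{ij}=(X_i-b_j)/s_j$. The derivative of the log-likelihood in $\log s_j$ is $\sum_ip_{ij}(z_{ij}^2-1)$. It is nonpositive at the maximizer, because $s_j$ may always be increased. By Jensen's inequality,

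$$\sum_i\{p_if'(X_i)/f(X_i)\}^2\le\sum_{i,j}p_{ij}z_{ij}^2\le n.$$

Together with (2) and (S15), this yields

$$\frac1n\sum_i\big(\hat\mu_i^{\hat\Lambda}-X_iI\{|X_i|>t_-\}\big)^2=o_P(\ell^\gamma).$$

Thus $\|\hat{\boldsymbol\mu}^{\hat\Lambda}-\mathbf X\|_n^2=V_n(t_-)+o_P(\ell^\gamma)$, and (S9) proves (b). $\square$

### Proof of Proposition 1

Let $I_l=[lh,(l+1)h)$ and $N_l=\sum_{i:X_i\in I_l}p_i$. For $X_i\in I_l$, we have

$$f(X_i)\ge\frac{cN_l}{nh},\qquad 1-p_i\le\frac{Kp_i\,\phi(X_i)}{f(X_i)}.$$

Summing within each cell and then over cells gives

$$\sum_i(1-p_i)X_i^2\le Cnh\sum_l\sup_{x\in I_l}x^2\phi(x)\le Cn.$$

Next, fix $X_i\in I_l$ and put $z_j=(X_j-X_i)/h$. By Jensen's inequality,

$$h^2\Big\{\frac{f'(X_i)}{f(X_i)}\Big\}^2\le\frac{\sum_jp_jz_j^2\phi(z_j)}{\sum_jp_j\phi(z_j)}\le\frac C{N_l}\sum_kN_ke^{-(k-l)^2/8}.$$

Multiplying by $p_i$ and summing over $i$ gives $\sum_ip_i\{f'(X_i)/f(X_i)\}^2\le Cnh^{-2}$. By (2) and convexity,

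$$(\hat\mu_i^\Lambda-X_i)^2\le(1-p_i)X_i^2+p_i\{f'(X_i)/f(X_i)\}^2,$$

and the result follows. $\square$
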